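\documentclass[11pt]{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amssymb,amsmath,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Lay}{\mathsf{Lay}}
\newcommand{\Pen}{\mathsf{Pen}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Perfectly Secure Message Transmission\\ against Rival Adversaries over General Networks}
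\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujita, Koshiba, and Yasunaga studied Secure Message Transmission (SMT) against timid adversaries, who want the transmission to fail, want to stay undetected, and want their rivals to be detected. With public discussion, they made harmless behavior an exact Nash equilibrium even when an adversary holds all but one of $n$ channels. Each of their channels has at most one owner.

We study how far this result extends when the channels are replaced by an undirected network of relays, of which each adversary owns at most $t$. Only the sender and the receiver write on the public channel, all nodes read it, and harmless executions must raise no alarm. We associate with each network and each $t$ a threshold $\beta\in[0,1]$, defined through walks and their cancellations. We construct a protocol, inefficient in general, for every timid utility whose rivalry is below $\beta$, where rivalry compares the gain from a rival's detection with the cost of one's own. For linear utilities, we prove that no protocol exists at or above $\beta$.

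On $n$ disjoint paths, any fixed linear rivalry therefore brings the resiliency down from $t<n$ to the classical $t<n/2$ once the paths are long enough. Joining the paths completely between consecutive layers restores $t<2n/3$ for all timid utilities, and this is optimal. Every rational number in $(0,1)$ occurs as a threshold.
\end{abstract}

\section{Introduction}

A message sent across a large network passes through many relays, and these rarely belong to one operator. Secure Message Transmission (SMT), due to Dolev et al.~\cite{DDWY93}, asks for private and reliable delivery in such a network without computational assumptions. The network is usually abstracted as $n$ channels, one for each of $n$ disjoint paths, of which $t$ are corrupted. Perfect security is achievable exactly when $t<n/3$ for one-way protocols, and exactly when $t<n/2$ for interactive ones. An authentic public channel raises the resiliency to $t<n$, but only at the price of a positive error probability~\cite{FW00,GO08,SJST11}.

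Fujita, Koshiba, and Yasunaga~\cite{FKY20} removed this error for rational adversaries. Their \emph{timid} adversaries dislike being detected, so a forgery that rarely succeeds and is usually noticed is not worth attempting. In their multiple-adversary model, all channels may be corrupted, and each adversary is pleased when a rival is detected. They proved that, with public discussion, harmless behavior is a Nash equilibrium for every timid utility, provided that no adversary holds all the channels~\cite[Theorem~8]{FKY20}.

They assume, for simplicity, that different adversaries hold different channels. Naming a channel then names the culprit. Against malicious adversaries, nothing is lost by collapsing a path into a channel. Against timid adversaries, the collapse hides a real difficulty. If a path contains relays of several owners, the receiver may know that it was tampered with and still not know by whom. An accusation that hits the wrong owner \emph{rewards} the culprit. Thus the rivalry that was meant to keep the adversaries apart can destroy the deterrent.

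This work determines, for every network and all linear timid utilities, whether the deterrent survives.

\subsection{Our Results}

We consider an undirected network $N$ whose relays are divided among adversaries in an unknown way, each adversary owning at most $t$. The sender and the receiver write on a public channel that every node can read. As in~\cite{FKY20}, harmless behavior must give perfect security and must be an exact Nash equilibrium. We also require that it raise no alarm.

Suppose that an adversary loses $c$ by being detected and gains $g$ when one rival is detected. We call $\rho=g/(g+c)$ its \emph{rivalry}. We define a number $\beta_t(N)\in[0,1]$, depending only on $N$ and $t$, and prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item For every timid utility with $\rho<\beta_t(N)$, a secure protocol exists.
\item For every timid utility that is linear in the outcome and has $\rho\ge\beta_t(N)$, no secure protocol exists, for any finite number of rounds and any amount of communication.
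\end{itemize}
In particular, the conclusion of~\cite[Theorem~8]{FKY20} holds on $N$ for all timid utilities if and only if $\beta_t(N)=1$. These are feasibility results, and our general protocol is not efficient.

The threshold is not determined by connectivity. Table~\ref{tb:results} lists networks that all have connectivity $n$ and yet have different resiliencies. On long disjoint paths, slight rivalry makes timid adversaries as hard to tolerate as malicious ones. This is also true of one-way protocols, for which~\cite[Theorem~9]{FKY20} gives $t<n/2$ over channels. Cross-links between the paths recover part of the loss, whatever their length. We also show that every rational number in $(0,1)$ equals $\beta_t(N)$ for some $N$ and $t$.

\begin{table}[t]
\centering
\caption{Optimal Resiliency for Linear Timid Utilities ($L\ge2$)}\label{tb:results}
\medskip
{\small
\begin{tabular}{lcccc}\hline
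\textbf{Network} & \textbf{PD}$^*$ & \textbf{Utility} & \textbf{Resiliency} & \textbf{Reference}\\ \hline
$n$ paths of one relay & \checkmark & any & $t<n$ & \cite{FKY20}\\
$n$ paths of $L$ relays & \checkmark & $(L-1)g<c$ & $t<n$ & Corollary~\ref{cor:par}\\
$n$ paths of $L$ relays & \checkmark & $(L-1)g\ge c$ & $t<n/2$ & Corollary~\ref{cor:par}\\
$L$ joined layers of $n$ relays & \checkmark & $g<c$ & $t<n$ & Corollary~\ref{cor:lay}\\
$L$ joined layers of $n$ relays & \checkmark & $g\ge c$ & $t<2n/3$ & Corollary~\ref{cor:lay}\\
$n$ one-way paths of $L$ relays & no & $(L-1)g\ge c$ & $t<n/3$ & Theorem~\ref{thm:oneway}\\ \hline
\multicolumn{5}{l}{$^*$Public discussion is available.}
\end{tabular}}
\end{table}

Both directions rest on one question: given a family of suspects, which attacks could \emph{every} suspect have carried out? We glue together the parts of the network that the suspects leave untouched, and obtain a graph on which each suspect can make the protocol appear to run. The walks of this graph are the ones along which a value cannot be changed without clearing some suspect. The impossibility proof cuts these walks, and the protocol sends its keys along them.

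\subsection{Related Work}

The closest work is~\cite{FKY20}, whose multiple-adversary model first appeared in~\cite{YK19}. Timid adversaries were later studied for broadcast by Yamashita and Yasunaga~\cite{YY23} and by Otomo and Yasunaga~\cite{OY25}. Those papers concern round complexity rather than the shape of the network. Networks have been characterized for perfect SMT against general malicious adversaries~\cite{KGSR02}, for transmission with small error in directed graphs~\cite{RRT14}, and for implementing social choice functions~\cite{RT12}. We know of no earlier characterization for adversaries who profit from wrong accusations.

Several of our ingredients are borrowed. The difficulty of telling which end of a link is at fault is familiar from failure localization~\cite{BGX08}. Our protocol uses one key for each possible corrupted set, as in replicated secret sharing~\cite{ISN87}. It compares keys by masked hash values as in~\cite{FW00,SJST11}, and it narrows down the suspects in the spirit of dispute control~\cite{BH06}. Running a protocol on a graph that only locally resembles the real one is the method of Fischer, Lynch, and Merritt~\cite{FLM86}. Our graph is a folding in the sense of Stallings~\cite{Sta83}, and on it we splice two executions as in the lower bounds of~\cite{DDWY93,FW00}.

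\subsection{Organization}

Sections~\ref{sec:smt} and~\ref{sec:game} set up the network model and the game. Section~\ref{sec:threshold} defines the threshold and states the main theorem. The protocol is in Section~\ref{sec:protocol}, and the matching impossibility result is in Section~\ref{sec:impossibility}. Section~\ref{sec:examples} treats specific networks, and Section~\ref{sec:conclusion} lists open questions.

\section{Secure Message Transmission over Networks}\label{sec:smt}

A \emph{network} $N$ is a finite connected simple graph with two non-adjacent \emph{terminals}, the sender $\calS$ and the receiver $\calR$. The other nodes are \emph{relays} and form the set $V$. Every edge is a private, authenticated, two-way link. There is also a reliable public channel, on which only the terminals write and which everyone reads. The \emph{connectivity} $\kappa$ is the least number of relays whose removal separates the terminals. By Menger's theorem, there are $\kappa$ internally disjoint paths from $\calS$ to $\calR$.

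A protocol assigns a program to every node, including the relays, and runs for a bounded number of synchronous rounds. The nodes have independent coins, each taking finitely many values. What a program sends in a round is determined by its input, its coins, and what it received in earlier rounds. The input of $\calS$ is a message from a finite set $\calM$ with $|\calM|\ge2$, and $\calR$ outputs an element of $\calM\cup\{\bot\}$.

Fix $t\ge1$, and let $\calX$ be the family of all sets of at most $t$ relays, including $\emptyset$. An adversary who owns $X\in\calX$ sees the coins of these relays, the traffic on their links, and the public channel. Together these form its \emph{view}. It may make its relays send anything, and it is rushing and computationally unbounded.

The usual model of $n$ channels corresponds to $n$ disjoint paths with one relay each. We use the following result only in Section~\ref{sec:oneway}.

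\begin{theorem}[\cite{DDWY93}]\label{thm:ddwy}
If $t<n/3$, there is a one-way protocol over $n$ channels that is perfectly private and perfectly reliable against every adversary controlling at most $t$ channels.
\end{theorem}

\section{SMT against Multiple Rational Adversaries}\label{sec:game}

We carry the game of~\cite{FKY20} over from channels to relays. There are $\lambda=|V|+1$ adversaries. An \emph{ownership} gives them pairwise disjoint sets $X_1,\dots,X_\lambda\in\calX$. The sets may be empty, so any number of actual owners is allowed, and they may cover $V$.

\paragraph{The SMT Game.}
The protocol is run on a uniformly random $m\in\calM$. A terminal may announce ``DETECT at $v$'' for any relay $v$. We put $\detect_j=1$ if some relay of $X_j$ is announced, and $\suc=1$ if $\calR$ outputs $m$. At the end every adversary guesses the message, and $\guess_j=1$ if adversary $j$ is right. In the remaining cases these bits are $0$. The outcome $\out$ consists of all the bits, and adversary $j$ receives the expectation of a real number $U(j,\out)$.

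An adversary is \emph{harmless} if its relays run their programs and its guess is uniformly random.

\begin{definition}\label{def:secure}
A protocol is \emph{perfectly secure against rational $t$-adversaries with utility function $U$}, or \emph{$U$-secure}, if the following hold for every ownership.
\begin{enumerate}
\item \emph{Perfect security}: When all adversaries are harmless, $\calR$ always outputs $m$, no relay is announced, and the distribution of each adversary's view does not depend on $m$.
\item \emph{Nash equilibrium}: When all other adversaries are harmless, no strategy gives an adversary more utility than being harmless.
\end{enumerate}
\end{definition}

This definition makes explicit two conventions that the analyses in~\cite{FKY20} follow: the equilibrium strategies are the harmless ones, and they cause no announcement. It matters that the equilibrium is exact. If a small gain were tolerated, any protocol with small error would qualify, and timidity would play no role.

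\subsection*{Timid Adversaries}

Following~\cite{FKY20}, $U$ is \emph{timid} if, for each fixed value of $\guess_j$, adversary $j$ strictly prefers
\begin{enumerate}
\item $\suc=0$ to $\suc=1$, when $\detect_j$ is fixed;
\item $\detect_j=0$ to $\detect_j=1$, when $\suc$ and the other detection bits are fixed; and
\item $\detect_k=1$ to $\detect_k=0$ for $k\ne j$, when $\suc$ and the other detection bits are fixed.
\end{enumerate}
Let $u_j(s,D)$ be the utility of $j$ when $\suc=s$, the set of detected adversaries is $D$, and the guesses are independently correct with probability $1/|\calM|$. For timid $U$, the numbers
\[
c_j=u_j(1,\emptyset)-u_j(1,\{j\}),\qquad g_j=\max_{k\ne j}u_j(1,\{k\})-u_j(1,\emptyset)
\]
are positive. The \emph{rivalry} of $U$ is $\rho(U)=\max_j g_j/(g_j+c_j)$, which lies in $(0,1)$.

We call $U$ \emph{linear} if
\[
U(j,\out)=d\cdot\guess_j+f\cdot(1-\suc)-c\cdot\detect_j+g\sum_{k\ne j}\detect_k
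\]
with $d\ge0$, $c>0$, $g>0$, and $f>(\lambda-1)g$. Such a function is timid. Its rivalry is $g/(g+c)$, which can be any number in $(0,1)$.

\section{The Threshold of a Network}\label{sec:threshold}

A \emph{walk} is a nonempty sequence of nodes in which consecutive nodes are adjacent. It \emph{avoids} $X$ if none of its nodes, including its ends, is in $X$. We write $W^{-1}$ for the reverse of $W$, and $WW'$ for the concatenation when $W'$ starts where $W$ ends. Replacing three consecutive nodes $v,w,v$ by $v$ is a \emph{cancellation}. Cancelling as long as possible gives a \emph{reduced} walk $[W]$, which does not depend on the order of the cancellations. A \emph{route} is a walk that starts and ends at terminals, possibly the same one.

By a \emph{family} we mean a nonempty subset $\calF\subseteq\calX$, which we think of as a list of suspects.

\begin{definition}
A walk is \emph{$\calF$-certified} if it equals $[P_1P_2\cdots P_k]$ for routes $P_1,\dots,P_k$, each of which avoids some member of $\calF$. Different routes may avoid different members. The family $\calF$ is \emph{blocking} if there is a set $Y\in\calX$ that meets every $\calF$-certified walk from $\calS$ to $\calR$.
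\end{definition}

Certified walks are closed under reversal, and under concatenation followed by reduction. A certified walk may meet every member of $\calF$.

The second notion measures how well one accusation can be aimed at an unknown member of $\calF$. Let $\mu$ range over distributions on $\calF$, and $\pi$ over distributions on $V$. We define
\begin{equation}\label{eq:load}
\load(\calF)=\min_\mu\max_{v\in V}\Pr_{X\sim\mu}[v\in X]=\max_\pi\min_{X\in\calF}\pi(X),
\end{equation}
where the second equality is the minimax theorem.

\begin{definition}
The \emph{threshold} $\beta_t(N)$ is the least load of a blocking family. If no family is blocking, then $\beta_t(N)=1$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $N$ be a network and $t\ge1$.
\begin{enumerate}
\item If $U$ is timid and $\rho(U)<\beta_t(N)$, then $N$ has a $U$-secure protocol.
\item If $U$ is linear and $\rho(U)\ge\beta_t(N)$, then $N$ has no $U$-secure protocol.
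\end{enumerate}
Hence $N$ has a $U$-secure protocol for each timid $U$ if and only if $\beta_t(N)=1$.
\end{theorem}

The two parts are Theorems~\ref{thm:protocol} and~\ref{thm:impossibility} below. Connectivity settles the threshold outside the range $t<\kappa\le2t$.

\begin{proposition}\label{prop:basic}
We have $\beta_t(N)=0$ if and only if $\kappa\le t$. If $\kappa>2t$, then $\beta_t(N)=1$.
\end{proposition}
\begin{proof}
A family has load $0$ exactly when it contains $\emptyset$. Such a family certifies every reduced route, so it is blocking exactly when $\kappa\le t$. If $\kappa>2t$, then for any $X,Y\in\calX$ some path from $\calS$ to $\calR$ avoids $X\cup Y$, so no family is blocking.
\end{proof}

\section{Protocol below the Threshold}\label{sec:protocol}

Let $\beta=\beta_t(N)>0$, so that $\kappa>t$. Call a family \emph{light} if its load is less than $\beta$. A light family is not blocking.

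The protocol keeps a public list of suspects. While the list is light, an accusation might reward the culprit, so none is made. Instead, keys are sent along certified walks for \emph{all} light subfamilies of the list. An adversary who changes only some copies of a key goes unpunished, but the copies then disagree and it gains nothing. An adversary who changes all copies has a small chance of causing an error. If it misses that chance, every light subfamily loses a member. The remaining list is then not light, and a random accusation hits the culprit with probability at least $\beta$.

\subsection{Forwarding along Certified Walks}

For every light $\calG$ and every $Y\in\calX$, fix a $\calG$-certified walk $W(\calG,Y)$ from $\calS$ to $\calR$ that avoids $Y$. Fix also a derivation
\begin{equation}\label{eq:derivation}
W_0=(\calS),\qquad W_i=[W_{i-1}P_i]\quad(1\le i\le k),\qquad W_k=W(\calG,Y),
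\end{equation}
where each $P_i$ is a reduced route avoiding some $Z_i\in\calG$. Let $T$ be the finite set of all prefixes of all the walks $W_i$ in all these derivations.

A key $K\in\F^2$, where $\F$ is a finite field, is \emph{forwarded} over a prefix-closed subset of $T$ as follows. For each walk $W$ in the subset, the last node of $W$ stores a value $K(W)$. For the one-node walk $(\calS)$, this value is $K$. If $W'$ extends $W$ by one edge, the last node of $W$ sends $K(W)$ over that edge with the label $W'$, and the recipient stores what arrives as $K(W')$. A missing or malformed value is read as zero.

After $K$ has been forwarded over all of $T$, we say that it \emph{refutes} $Z\in\calX$ if $T$ contains routes $AB$ and $AC$ such that $B$ and $C$ avoid $Z$ and $K(AB)\ne K(AC)$. This depends only on values stored by the terminals.

\begin{lemma}\label{lem:refute}
Suppose that $K$ has been forwarded over $T$.
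\begin{enumerate}
\item If all nodes outside $X$ follow their programs, then $K$ does not refute $X$.
\item If $\calG$ is light and $K$ refutes no member of $\calG$, then $K(W(\calG,Y))=K$ for every $Y\in\calX$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $B$ and $C$ avoid $X$, then all their nodes, including the last node of $A$, forward faithfully. Thus $K(AB)=K(A)=K(AC)$, which proves the first part.

For the second part, consider a step of~(\ref{eq:derivation}). Since $W_{i-1}$ and $P_i$ are reduced, cancellations occur only where they meet. So there are walks $A,B,C$, possibly of one node, with $W_{i-1}=AB$, $P_i=B^{-1}C$, and $W_i=AC$. Both $B$ and $C$ avoid $Z_i$, and $Z_i$ is not refuted. Hence $K(W_i)=K(W_{i-1})$. By induction, $K(W_k)=K(W_0)=K$.
\end{proof}

\subsection{Our Protocol}

Let $|\F|=q\ge|\calM|$, and regard $\calM$ as a subset of $\F$. Suppose that $\calS$ holds keys $(a_i,b_i)$ and that $\calR$ holds possibly altered versions $(a_i',b_i')$. We use two operations on the public channel.
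\begin{itemize}
\item To \emph{compare} the keys, $\calS$ posts a fresh uniform $z\in\F$ and all the values $a_iz+b_i$. Then $\calR$ posts which keys \emph{match}, that is, satisfy $a_i'z+b_i'=a_iz+b_i$. An altered key matches with probability at most $1/q$.
\item To \emph{finish} with a set $I$ of keys, $\calS$ posts $m+\sum_{i\in I}a_i$. Then $\calR$ subtracts $\sum_{i\in I}a_i'$ and outputs the result, or $\bot$ if it is not in $\calM$. The protocol halts.
\end{itemize}
Figure~\ref{fig:protocol} specifies the protocol.

\begin{figure}[t]
\begin{framed}
Initially $\calF=\calX$.
\begin{enumerate}
\item While $\calF$ is nonempty and light, do the following.
\begin{enumerate}
\item For each $Y\in\calX$, $\calS$ draws a fresh uniform key $K_Y\in\F^2$. This key is forwarded over the prefixes of the walks $W(\calG,Y)$, where $\calG$ ranges over the light subfamilies of $\calF$. The values $K_Y(W(\calG,Y))$ are the receiver's \emph{copies} of $K_Y$.
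\item $\calR$ posts whether, for every $Y$, all its copies of $K_Y$ agree. If they do, the terminals compare the keys. If moreover all keys match, they finish with all of them.
\item If the protocol has not halted, the forwarding of each $K_Y$ is continued from the stored values to all of $T$. The terminals post $K_Y(W)$ for all $Y$ and all routes $W\in T$. Every set refuted by some $K_Y$ is deleted from $\calF$.
\end{enumerate}
\item If $\calF$ is nonempty, $\calS$ draws one relay $v$ from a distribution $\pi$ attaining the maximum in~(\ref{eq:load}), and announces ``DETECT at $v$.''
\item $\calS$ sends $t+1$ fresh uniform keys along $t+1$ internally disjoint paths, one key on each. The terminals compare them and finish with those that match.
\end{enumerate}
\end{framed}
\caption{The Protocol for Rivalry below the Threshold}\label{fig:protocol}
\end{figure}

\begin{theorem}\label{thm:protocol}
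Let $U$ be timid with $\rho=\rho(U)<\beta$, and let $\Delta=\max_{j,D}\bigl(u_j(0,D)-u_j(1,D)\bigr)$. The protocol in Figure~\ref{fig:protocol} is $U$-secure if $q\ge|\calM|$ and
\[
q\ge1+\frac{(t+1)\Delta}{(\beta-\rho)\min_jc_j}.
\]
\end{theorem}
\begin{proof}
Step 1(c) is executed only if some copy $K_Y(W(\calG,Y))$ differs from $K_Y$. By Lemma~\ref{lem:refute}, a member of $\calG\subseteq\calF$ is then deleted. So the number of rounds is bounded. The family $\calX$ has load $0$ and is light. If all adversaries are harmless, the first iteration therefore delivers $m$, and no relay is announced.

Now let adversary $j$ own $X$ and use any strategy, and let the others be harmless. By Lemma~\ref{lem:refute}, $X$ stays in $\calF$ throughout. Let $\Pen$ be the event that Step 2 is reached, and let $D$ be the set of detected adversaries.

\emph{Privacy.} The message is used only when the terminals finish. One of the keys $(a,b)$ with which they finish has travelled only through nodes outside $X$. In Step 1 we take $K_X$, which has been forwarded only along walks avoiding $X$. In Step 3 we take the key on the first path avoiding $X$. This key arrives unchanged and matches.

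Replace $m$ by any $\tilde m$, and replace this key by $(a+m-\tilde m,\ b-(m-\tilde m)z)$, where $z$ is the value used in its comparison. Both $az+b$ and $m+a$ are preserved. Hence so are the view of $j$, the set $D$, and the bit $\suc$, which records whether $\sum_{i\in I}(a_i-a_i')=0$. The replacement is a probability-preserving bijection between executions with message $m$ and executions with message $\tilde m$. So $m$ is independent of the triple consisting of the view, $\suc$, and $D$. This gives perfect security for harmless adversaries. It also shows that the utility of $j$ is $\E[u_j(\suc,D)]$ under every strategy.

\emph{Errors.} We claim that
\begin{equation}\label{eq:relative}
\Pr[\suc=0]\le\frac{t+1}{q-1}\Pr[\Pen].
\end{equation}
Let $\Bad$ be the event that, in some iteration, the copies of every key agree but the copies of some $K_Y$ differ from $K_Y$. An error in Step 1 requires $\Bad$. Consider the first such iteration. With probability at least $1-1/q$ the altered key does not match, and Step 1(c) is executed.

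Let $\calF'$ be the list that remains after this step. It is nonempty because it contains $X$. If $\calF'$ were light, then $K_Y(W(\calF',Y))$ would be one of the copies of $K_Y$, and by Lemma~\ref{lem:refute} it would equal $K_Y$. This is false, so $\calF'$ is not light and $\Pen$ occurs.

It follows that $\Pr[\Pen]\ge(1-1/q)\Pr[\Bad]$, and that Step 1 errs with probability at most $\Pr[\Bad]/q\le\Pr[\Pen]/(q-1)$. In Step 3 at most $t$ keys are altered, so that step errs with probability at most $(t/q)\Pr[\Pen]$. Adding the two bounds gives~(\ref{eq:relative}).

\emph{Equilibrium.} Outside $\Pen$ we have $D=\emptyset$. Given $\Pen$, the announced relay is in $X$ with probability at least $\load(\calF)\ge\beta$. Otherwise it belongs to one rival or to nobody. Thus
\[
\E[u_j(1,D)]-u_j(1,\emptyset)\le\bigl(g_j-(g_j+c_j)\beta\bigr)\Pr[\Pen]\le-c_j(\beta-\rho)\Pr[\Pen].
\]
Since $u_j(\suc,D)\le u_j(1,D)+\Delta(1-\suc)$, inequality~(\ref{eq:relative}) yields
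\[
\E[u_j(\suc,D)]-u_j(1,\emptyset)\le\Bigl(\frac{(t+1)\Delta}{q-1}-c_j(\beta-\rho)\Bigr)\Pr[\Pen]\le0.
\]
The harmless strategy has utility $u_j(1,\emptyset)$, so it is a best response.
\end{proof}

When $\beta=1$, the relay announced after a deviation by one adversary always belongs to that adversary.

\section{Impossibility Result at and above the Threshold}\label{sec:impossibility}

We first show that an attack available to all members of a family of small load cannot be deterred. We then construct such an attack for a blocking family. Let $\Phi$ denote the set of announced relays.

\begin{lemma}\label{lem:average}
Fix a protocol and a family $\calF$. Suppose that for each $X\in\calF$ the owner of $X$ has an attack such that, when all other nodes follow their programs, the distribution of $(\suc,\Phi)$ is the same for all $X$ and has $\delta=\Pr[\suc=0]>0$. Then the protocol is not $U$-secure for any linear $U$ with $\rho(U)\ge\load(\calF)$.
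\end{lemma}
\begin{proof}
Let $\varphi_v=\Pr[v\in\Phi]$. For $X\in\calF$, consider the ownership in which adversary $1$ owns $X$ and every other relay has an owner of its own. Let adversary $1$ carry out its attack and guess uniformly. Its gain over the harmless strategy is
\[
f\delta+g\,\E|\Phi\setminus X|-c\Pr[\Phi\cap X\ne\emptyset]\ \ge\ f\delta+g\sum_{v\notin X}\varphi_v-c\sum_{v\in X}\varphi_v.
\]
Let $\mu$ attain the minimum in~(\ref{eq:load}). The average of the right-hand side over $X\sim\mu$ is
\[
f\delta+(g+c)\sum_{v\in V}\varphi_v\Bigl(\rho(U)-\Pr_{X\sim\mu}[v\in X]\Bigr)\ge f\delta>0.
\]
So the gain is positive for some $X$.
\end{proof}

\subsection{Folding the Network}

Let $\calF$ be a family none of whose members separates the terminals. For $X\in\calF$, let $H_X$ be the component of $N-X$ that contains the terminals. The next lemma glues these graphs together.

\begin{lemma}\label{lem:fold}
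There are a finite graph $\Gamma$ and a graph homomorphism $p\colon\Gamma\to N$ with the following properties.
\begin{enumerate}
\item Each terminal has exactly one preimage, which we again call $\calS$ or $\calR$.
\item No vertex of $\Gamma$ has two neighbors with the same image.
\item For each $X\in\calF$, there is a homomorphism $\iota_X\colon H_X\to\Gamma$ with $p(\iota_X(v))=v$ for all $v$.
\item For each walk $W$ from $\calS$ to $\calR$ in $\Gamma$, the walk $[p(W)]$ is $\calF$-certified.
\end{enumerate}
\end{lemma}
\begin{proof}
For $X\in\calF$ and $v\in H_X$, let $P_{v,X}$ be a walk from $\calS$ to $v$ in $H_X$. Write $(v,X)\sim(v,X')$ if $[P_{v,X}P_{v,X'}^{-1}]$ is certified. For two choices $P,\tilde P$ of $P_{v,X}$, the route $\tilde PP^{-1}$ avoids $X$, so the relation does not depend on the choices. It is an equivalence relation by the closure properties of certified walks.

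The vertices of $\Gamma$ are the classes $\langle v,X\rangle$. For every $X\in\calF$ and every edge $vw$ of $H_X$, we join $\langle v,X\rangle$ to $\langle w,X\rangle$. Put $p(\langle v,X\rangle)=v$ and $\iota_X(v)=\langle v,X\rangle$. Property 3 is immediate. If $v$ is a terminal, then $P_{v,X}$ and $P_{v,X'}^{-1}$ are routes avoiding $X$ and $X'$, respectively, so $(v,X)\sim(v,X')$. This is Property 1.

For Property 2, suppose that $(v,X)\sim(v,X')$ and that $vw$ is an edge of both $H_X$ and $H_{X'}$. Choose $P_{w,X}$ and $P_{w,X'}$ by extending $P_{v,X}$ and $P_{v,X'}$ along this edge. Then $[P_{w,X}P_{w,X'}^{-1}]=[P_{v,X}P_{v,X'}^{-1}]$, so $(w,X)\sim(w,X')$.

For Property 4, we show that $[p(W)P_{v,X}^{-1}]$ is certified for every walk $W$ from $\calS$ to $\langle v,X\rangle$. By the definition of $\sim$, this statement does not depend on the representative $X$. It holds for the one-node walk. If $W$ is extended along an edge from $\langle v,X\rangle$ to $\langle w,X\rangle$, we extend $P_{v,X}$ along $vw$, and the reduced walk does not change. This completes the induction. For $v=\calR$, appending the route $P_{\calR,X}$ shows that $[p(W)]$ is certified.
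\end{proof}

\subsection{The Common Attack}

\begin{theorem}\label{thm:impossibility}
If $U$ is linear and $\rho(U)\ge\beta_t(N)$, then $N$ has no $U$-secure protocol.
\end{theorem}
\begin{proof}
Suppose that $\Pi$ is $U$-secure. Since $\beta_t(N)\le\rho(U)<1$, some blocking family $\calF$ has $\load(\calF)\le\rho(U)$. If $\kappa\le t$, we take $\calF=\{\emptyset\}$. In either case no member of $\calF$ separates the terminals. Let $Y\in\calX$ meet every $\calF$-certified walk from $\calS$ to $\calR$, and let $\Gamma$ be given by Lemma~\ref{lem:fold}.

Let $\Gamma_0$ be the set of vertices reachable from $\calS$ in $\Gamma-p^{-1}(Y)$. Cancellations introduce no new nodes, so Property 4 gives $\calR\notin\Gamma_0$.

Fix messages $m\ne m'$. By perfect security, there are harmless executions $\alpha$ and $\alpha'$ on $N$, with messages $m$ and $m'$ and of positive probability, that give the same view to an owner of $Y$. They agree on the public channel and on all links at $Y$. We \emph{assign} $\alpha$ to the vertices in $\Gamma_0$, and $\alpha'$ to all other vertices.

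\emph{An experiment on $\Gamma$.} Give $\calS$ a uniform message. Every vertex $x$ runs the program of $p(x)$ with fresh coins and reads the public channel. By Property 1, there is just one sender and one receiver to write on that channel. Let $w$ be a neighbor of $p(x)$ in $N$. If $x$ has a neighbor with image $w$, this neighbor is unique by Property 2, and $x$ treats it as $w$. If not, we call $(x,w)$ an \emph{open port}. Messages sent to an open port are discarded. The messages received from it are those that $w$ sends to $p(x)$ in the execution assigned to $x$.

\emph{The experiment errs with positive probability.} With positive probability, the message is $m$ and every vertex $x$ draws the coins that $p(x)$ has in the execution assigned to $x$. We show by induction on the rounds that every $x$ then sees exactly what $p(x)$ sees in that execution. If this holds before a round, each vertex sends what its execution prescribes. The messages received are then the right ones at open ports, and on edges whose ends have the same assignment. An edge whose ends have different assignments has an end in $p^{-1}(Y)$, and $\alpha$ and $\alpha'$ agree on the corresponding link. They also agree on the public channel. This completes the induction. As $\calR$ is assigned $\alpha'$, it outputs $m'\ne m$.

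\emph{Every member of $\calF$ can stage the experiment.} Fix $X\in\calF$. The real nodes of $H_X$ play the vertices of $\iota_X(H_X)$, and the owner of $X$ simulates all other vertices of $\Gamma$. The simulated vertices run relay programs, so they never write on the public channel.

Consider a link $vw$ of $N$ with $v\in H_X$. If $w\in H_X$, then $\iota_X(w)$ is the neighbor that $\iota_X(v)$ treats as $w$, and the real link carries the right messages. Otherwise $w\in X$, because $H_X$ is a component of $N-X$. In this case $(\iota_X(v),w)$ is an open port or leads to a simulated vertex. The adversary holds the end $w$ of the link, so it can exchange the required messages with $v$. Nodes outside $H_X\cup X$ have no link to $H_X$ and have no effect.

Under each of these attacks, $(\suc,\Phi)$ is therefore distributed as in the experiment. By Lemma~\ref{lem:average}, $\Pi$ is not $U$-secure, which is a contradiction.
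\end{proof}

\section{Resiliency of Specific Networks}\label{sec:examples}

\subsection{Parallel Networks}

A \emph{branch} of $N$ is a component of $N-\{\calS,\calR\}$. It is a \emph{path branch} if, together with the terminals, it forms a path from $\calS$ to $\calR$. A set \emph{cuts} a branch if it meets every path from $\calS$ to $\calR$ through that branch.

\begin{lemma}\label{lem:parallel}
Suppose that at most $t$ path branches are marked, and that every member of $\calF$ cuts every unmarked branch. Then $\calF$ is blocking.
\end{lemma}
\begin{proof}
Let $Y$ consist of the first relays of the marked branches. For a walk, count its traversals of edges between $\calS$ and $Y$. The parity of this count is additive under concatenation and is unchanged by cancellation.

Split a route avoiding a member of $\calF$ at its visits to terminals, so that each piece lies in one branch. A piece in an unmarked branch returns to its starting terminal and has count $0$. A piece in a marked branch has count $1$ if it changes terminal, and $0$ or $2$ otherwise. So the count of the route is odd exactly when its ends differ. Every certified walk from $\calS$ to $\calR$ thus has an odd count, and hence meets $Y$.
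\end{proof}

Let $\Par(n,L)$ be the network with $n$ path branches of $L$ relays each.

\begin{corollary}\label{cor:par}
If $t<n\le2t$, then $\beta_t(\Par(n,L))=1/L$. Hence, for linear $U$, the network $\Par(n,L)$ has a $U$-secure protocol if and only if either $t<n/2$, or $t<n$ and $(L-1)g<c$.
\end{corollary}
\begin{proof}
If $\load(\calF)<1/L$, a union bound shows that each path is avoided by some member of $\calF$. Then all $n>t$ paths are certified, and $\calF$ is not blocking.

Conversely, let $X_k$ consist of the $k$th relays of the first $t$ paths, for $1\le k\le L$. These sets are disjoint, so their family has load $1/L$. It is blocking by Lemma~\ref{lem:parallel}, with the other $n-t\le t$ paths marked. The second statement follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:basic}.
\end{proof}

In this example the impossibility holds even for one publicly known ownership, namely $X_1,\dots,X_L$ together with the set $Y$ of Lemma~\ref{lem:parallel}. The common attack uses privacy only against the owner of $Y$. If the expected number of detected adversaries among the first $L$ is $\nu$, their $L$ gains from staging the attack sum to at least $Lf\delta+((L-1)g-c)\nu$. This is positive when $(L-1)g\ge c$.

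\begin{corollary}\label{cor:rational}
For every rational $r\in(0,1)$, there are $N$ and $t$ with $\beta_t(N)=r$.
\end{corollary}
\begin{proof}
Choose $L$ with $1/(L+1)\le r<1/L$, and positive integers $a,k$ with $a/k=1-rL$. Then $a/k\le r$. Let $t=k+a$. The network has $t$ path branches of one relay each, and $k$ \emph{forks}. A fork has a stem, which is a path of $L$ relays starting next to $\calS$, and two prongs, each a relay adjacent to the end of the stem and to $\calR$.

Let $\calF$ be blocking with load below $1$. The $t$ one-relay paths are certified. Every member of $\calF$ cuts every fork, since otherwise there would be $t+1$ disjoint certified paths. Cutting a fork takes a stem relay or both prongs, so a member, having at most $k+a$ relays, contains at least $k-a$ stem relays. The uniform distribution on the $kL$ stem relays gives $\load(\calF)\ge(k-a)/(kL)=r$.

Conversely, choose $a$ forks uniformly at random and take their prongs, and take a uniform stem relay from each other fork. The resulting sets have $t$ relays each, and they form a blocking family by Lemma~\ref{lem:parallel}. A stem relay is taken with probability $r$, and a prong with probability $a/k\le r$. So the load of this family is at most $r$.
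\end{proof}

\subsection{Layered Networks}

Let $\Lay(n,L)$ have $L$ layers of $n$ relays. The sender is adjacent to the whole first layer, the receiver is adjacent to the whole last layer, and consecutive layers are completely joined. Here cancellation lets us certify a path one edge at a time.

\begin{corollary}\label{cor:lay}
Let $L\ge2$ and $t<n$. Then $\beta_t(\Lay(n,L))$ is $1$ if $t<2n/3$, and $1/2$ otherwise. Hence a $U$-secure protocol exists for every timid $U$ when $t<2n/3$. When $2n/3\le t<n$ and $U$ is linear, one exists if and only if $g<c$.
\end{corollary}
\begin{proof}
Fix a family $\calF$. Call an edge \emph{live} if some member of $\calF$ contains neither of its ends. We claim that every path $\calS=v_0,v_1,\dots,v_{L+1}=\calR$ of live edges is certified.

Let $X_i\in\calF$ miss $v_{i-1}$ and $v_i$. For $1\le i\le L$, the set $X_i\cup X_{i+1}$ misses $v_i$ and has fewer than $2n$ elements, so it contains at most one whole layer. There is therefore a walk $Q_i$ from $v_i$ to one of the terminals that avoids $X_i\cup X_{i+1}$. Let $Q_0=(\calS)$ and $Q_{L+1}=(\calR)$. The route $Q_{i-1}^{-1}(v_{i-1},v_i)Q_i$ avoids $X_i$, and the concatenation of these routes reduces to the path. This proves the claim.

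If $\load(\calF)<1/2$, every edge is live. No $Y\in\calX$ contains a whole layer, so $\calF$ is not blocking. Thus the threshold is at least $1/2$.

Suppose that $t<2n/3$ and $\load(\calF)<1$. Every relay is missed by some member of $\calF$. Hence the edges at the terminals are live, and each relay lies on at most $t$ edges that are not live. Let $Y\in\calX$. Since $2(n-t)>t$, all layers except possibly one have more than $t$ relays outside $Y$. Pick a relay outside $Y$ in the exceptional layer, or in any layer if there is none. From it we can proceed layer by layer in both directions, along live edges and outside $Y$. The resulting path is certified, so $\calF$ is not blocking. Thus the threshold is $1$.

Suppose that $t\ge2n/3$. Take $t$ relays $X_1$ in the first layer and $t$ relays $X_2$ in the second, and let $Y$ be the remaining $2(n-t)\le t$ relays of these layers. A walk from $\calS$ to $\calR$ that avoids $Y$ uses an edge between $X_1$ and $X_2$. No route avoiding $X_1$ or avoiding $X_2$ uses such an edge. So $\{X_1,X_2\}$ is blocking, and its load is $1/2$. The statements about protocols follow from Theorem~\ref{thm:main}.
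\end{proof}

\subsection{One-Way Paths}\label{sec:oneway}

Finally, we consider $\Par(n,L)$ without the public channel and with all links directed towards $\calR$. Only $\calR$ makes announcements.

\begin{theorem}\label{thm:oneway}
In this model, let $U$ be linear with $(L-1)g\ge c$. A $U$-secure protocol exists if and only if $t<n/3$.
\end{theorem}
\begin{proof}
If $t<n/3$, use the protocol of Theorem~\ref{thm:ddwy} and make no announcements. No deviation by one adversary changes its utility.

If $n\le3t$, partition the paths into groups $I_1,I_2,I_3$ of at most $t$ paths each. Suppose that a $U$-secure protocol exists, and fix $m\ne m'$. By privacy against an owner of the first relays of $I_3$, the sender has possible transmissions $y$ for $m$ and $y'$ for $m'$ that agree on $I_3$. Feed the paths with $y$ on $I_1\cup I_3$ and with $y'$ on $I_2$. The output cannot always equal both $m$ and $m'$. By symmetry, assume that it differs from $m$ with positive probability.

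Consider the experiment in which the sender's transmissions on $I_2$ are replaced by those of $y'$. It errs with positive probability. For each $k\le L$, an owner of the $k$th relays of $I_2$ can stage it by simulating the first $k$ relays of these paths on $y'$. These $L$ sets are pairwise disjoint, so their family has load at most $1/L\le\rho(U)$. Lemma~\ref{lem:average}, whose proof does not depend on the communication model, gives a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For linear timid utilities, we have determined the networks on which public discussion makes harmless behavior an exact equilibrium with perfect security. Noticing an attack is not sufficient for this. Every attack that has any chance of success must also leave a list of suspects at which an accusation can be aimed, and the threshold measures how accurately the network allows this to be done.

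Our general protocol enumerates families of suspects, and it is open whether the threshold can be reached with polynomial communication. The protocol also needs the relays to read the public channel. The impossibility result remains true if they cannot, but we do not know whether it is still tight. A further question is to find the corresponding threshold for general directed networks.

\end{document}
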